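# Sharp Thresholds for Zero Blocks in Gaussian Block Diagonal Semidefinite Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constraint reduction leaves blocks out of the Schur complement matrix of an interior point method. In the last predictor steps of Park's superlinearly convergent algorithm, started from a feasible point of a generic problem, only the blocks that vanish in the primal solution can be left out. We count these zero blocks in two Gaussian models with $p$ blocks of order $d$ and $m$ equality constraints, as $p,d\to\infty$ with $m=o(pd^2)$. If all data are Gaussian and the problem is conditioned to be solvable, the last zero block disappears at $m\sim\frac43\,p\ln p$, independently of the block size. If the cost matrix is the identity instead, the fraction of zero blocks is given by the Tracy–Widom distribution when $m$ is of order $pd^{1/3}$, and the last one disappears at $m\sim\frac{4}{15\pi}\,p\,d^{1/3}(24\ln p)^{5/6}$.

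**Keywords:** Semidefinite programming, Constraint reduction, Active set, Conic intrinsic volumes, Random matrices.

**AMS Classification:** 90C22, 90C51, 60B20, 52A22

## 1 Introduction

In block diagonal semidefinite programming (SDP), the Schur complement matrix of an interior point method is a sum with one term per block. Constraint reduction saves work by omitting some terms. The technique is well developed for linear and quadratic programming [3, 4]. Park and O'Leary [2] carried it over to SDP, and Park [1] made it compatible with superlinear convergence.

The theorems of [1, 2] remain true when nothing is omitted, so they do not say how much can be saved. In the experiments of [1], the proportion of *zero blocks*, those with $X_j^*=0$, is set by hand to 0%, 25% or 50%. We ask what proportion a typical problem has, and how many equality constraints it takes to leave none. We show in Sect. 3 that, for feasible iterates of a generic problem, this count determines how many blocks the last predictor steps can omit.

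Suppose there are $p$ blocks of order $d$ and $m$ constraints. The rank bounds for generic problems [5] place the number of nonzero blocks between $2m/(d(d+1))$ and $m$. They leave the existence of a zero block undecided from $m=p$ to about $m=pd^2/2$.

For Gaussian data, Amelunxen and Bürgisser [7] expressed the distribution of the optimal rank through curvature measures and gave integral formulas for them. Amelunxen et al. [8] located the transition from unboundedness to infeasibility. Breiding et al. [9] studied the geometry of Gaussian spectrahedra, and the preprint [10] determines the optimal rank for a single block with unit diagonal and random cost. In scenario optimization, Campi and Garatti [11] relate the observed number of active blocks to the probability that a new block is violated, without predicting that number. To our knowledge, the thresholds below have not been determined before.

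We take Gaussian constraint matrices and right-hand sides, and let $p,d\to\infty$ with $m=o(pd^2)$.

- **Gaussian cost, conditioned on solvability (Theorem 4.1).** If $m/p\to\infty$, a block vanishes with probability $\exp(-(\frac34+o(1))m/p)$. Zero blocks disappear at $m\sim\frac43p\ln p$.
- **Identity cost (Theorem 4.2).** If $m/(pd^{1/3})$ has a finite positive limit, the fraction of zero blocks converges to an explicit value of the Tracy–Widom distribution function. Zero blocks disappear at $m\sim\frac4{15\pi}pd^{1/3}(24\ln p)^{5/6}$.

Both thresholds lie in the range $m=o(pd^2)$ exactly when $\ln p=o(d^2)$. Thus the blocks may be far smaller or far larger than their number. For comparison, large diagonal blocks give a linear program whose optimal basis is a uniformly random subset, and the threshold is the coupon collector value $p\ln p$.

The main technical step is Lemma 4.1. It describes the low-index intrinsic volumes of the semidefinite cone relative to the zeroth one. The Coulomb gas computation of Dean and Majumdar [15] gives the zeroth volume up to a factor $e^{o(d^2)}$, which can be far larger than the ratio we need. We work on the smaller scale by combining loop equations, in the manner of Johansson [16], with a variance bound derived from an observation in Anari et al. [17]. We also rely on the log-concavity theorem of Fu and Wang [13] and on the convex Gaussian min-max theorem [18].

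Sect. 2 defines the two models. Sect. 3 connects zero blocks with the algorithm of [1]. Sect. 4 proves the thresholds, and Sect. 5 discusses their scope. The random matrix estimates are proved in the Appendix.

## 2 Random Block-constrained Semidefinite Programming

Table 1 lists our notation. We consider

$$\text{Primal SDP:}\quad \min_X\ C\bullet X\quad\text{s.t. } A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0,\tag{1}$$

$$\text{Dual SDP:}\quad \max_y\ b^Ty\quad\text{s.t. } Z=C-H(y)\succeq0,\tag{2}$$

where $H(y)=\sum_iy_iA_i$. All matrices are block diagonal, with blocks $A_{ij},C_j,H_j(y),X_j,Z_j\in\mathcal S^d$ for $j=1,\dots,p$.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\mathcal S^d$, $N$, $n$ | Symmetric $d\times d$ matrices, $N=d(d+1)/2$, $n=pd$ |
| $G$ | A standard Gaussian element of $\mathcal S^d$, with density proportional to $e^{-\operatorname{tr}(G^2)/2}$ |
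| $x_+,\ x_-$ | Positive and negative parts, applied to matrices through their eigenvalues |
| $F(\kappa)$ | $\mathsf P(G\preceq\kappa I)$ |
| $p_0$ | The number of blocks with $X_j^*=0$ |
| $(p)_i$ | $p(p-1)\cdots(p-i+1)$ |
| $o_P(1)$ | A quantity tending to $0$ in probability |

In both models, the $A_{ij}$ and $b_i$ are independent and standard Gaussian.

- In **Model G**, the $C_j$ are also independent and standard Gaussian. This is the model of [7].
- In **Model I**, $C=I$. Then $y=0$ is strictly feasible, and each block defines a random spectrahedron of the kind studied in [9].

**Assumption 2.1** (Asymptotic regime)**.** *$p\to\infty$, $d\to\infty$ and $m=o(pd^2)$.*

Let $\mathrm{Sol}$ be the event that (1) and (2) are both feasible. In Model G this event is rare under Assumption 2.1 [8], and we condition on it. In the regimes that we treat for Model I, its probability tends to one.

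The following properties hold almost surely on $\mathrm{Sol}$.

1. The Slater condition holds, because a Gaussian vector misses the boundary of a convex set independent of it.
2. The dual solution $y^*$ is unique, because the support function of the dual feasible set is differentiable at almost every $b$ in its domain.
3. The solution is strictly complementary. This is a generic property of $(A,b,C)$ [5, 6]. It passes to $C=I$ by Fubini's theorem and a blockwise congruence.

Define $\Pi(y)=\mathsf P(C_1-H_1(y)\succ0)$ for fixed $y\ne0$. Then

$$\Pi(y)=\mathsf P(G\succ0)\ \text{ in Model G},\qquad \Pi(y)=F(1/\|y\|)\ \text{ in Model I}.\tag{3}$$

The next lemma is a leave-out identity of the kind used in [11, 12]. Here $\mathsf E_p$ is the unconditioned expectation for $p$ blocks.

**Lemma 2.1** (Leaving out blocks)**.** *In both models, $p_0$ almost surely does not depend on the choice of primal solution. For $0\le i<p$ and every Borel function $f\ge0$,*

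$$\mathsf E_p\big[(p_0)_i\,f(y^*);\mathrm{Sol}\big]=(p)_i\ \mathsf E_{p-i}\big[\Pi(y^*)^if(y^*);\mathrm{Sol}\big].$$

*Proof.* Fix a set $\mathcal T$ of $i$ blocks. Let $y'$ be the dual solution of the problem without them, when that problem is solvable.

Suppose some primal solution of the full problem vanishes on $\mathcal T$. Its remaining blocks and $y^*$ form a complementary feasible pair for the smaller problem, so $y^*=y'$. Since $y'$ is independent of the blocks in $\mathcal T$, the matrices $C_j-H_j(y')$, $j\in\mathcal T$, are almost surely nonsingular. Hence they are positive definite.

Conversely, suppose $y'$ exists and these matrices are positive definite. Padding a primal solution with zeros shows that $y^*=y'$. By complementarity, every primal solution vanishes on $\mathcal T$.

Given the smaller problem, this event has probability $\Pi(y')^i$. Summing over ordered choices of $\mathcal T$ gives the identity. □

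## 3 Zero Blocks and the Constraint-reduced Method

We recall the method of [1] for feasible iterates. Fix $\beta<1/2$. A feasible point with $X,Z\succ0$ belongs to $\mathcal N(\beta,\tau)$ if

$$\gamma:=\|Z^{1/2}XZ^{1/2}-\tau I\|_F/\tau\le\beta .$$

The Schur complement matrix is $M=\sum_jM_j$, where $h^TM_jh=\operatorname{tr}(H_j(h)X_jH_j(h)Z_j^{-1})$. For a set $\mathcal J$ of active blocks and a target $\bar\mu$, the reduced direction is obtained from

$$\widehat M\Delta y=g,\qquad \widehat M=\sum_{j\in\mathcal J}M_j,\qquad g_i=A_i\bullet(X-\bar\mu Z^{-1}).$$

Let $E_j$ be the symmetric part of $X_jH_j(\Delta y)Z_j^{-1}$. For $j\in\mathcal J$ one takes $\Delta X_j=\bar\mu Z_j^{-1}-X_j+E_j$. For $j\notin\mathcal J$ the term $E_j$ is omitted, which causes the perturbation

$$\delta=\frac1\tau\Big(\sum_{j\notin\mathcal J}\|Z_j^{1/2}E_jZ_j^{1/2}\|_F^2\Big)^{1/2}.$$

A predictor step uses $\bar\mu=0$. Its length $\theta$ is limited by the requirement that the iterate stay in $\mathcal N(\beta,(1-\theta)\tau)$. Corrector steps use $\bar\mu=\tau$ and, for small $\tau$, are repeated until $\gamma\le\tau^\sigma$. With positive parameters $\omega,C_\epsilon,\zeta$, Conditions 4.1 and 4.2 of [1] read

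$$\begin{aligned}&\text{predictor:}&&\delta\le\min\big(\omega\|Z^{1/2}\Delta XZ^{1/2}\|_F/\tau,\ C_\epsilon\max(\gamma,\sqrt\tau)\big),\\&\text{corrector:}&&\delta<\zeta\gamma^2.\end{aligned}\tag{4}$$

**Lemma 3.1** (Blocks that can be omitted)**.** *Assume the Slater condition, a strictly complementary solution $(X^*,y^*,Z^*)$, and uniqueness of $y^*$. There are $c,K,\tau_0>0$, depending only on the data, such that the following hold at every point of $\mathcal N(\beta,\tau)$ with $\tau\le\tau_0$.*

*(a) A predictor step that omits a block with $X_j^*\ne0$ has $1-\theta\ge c$.*

*(b) If $\mathcal J=\{j:X_j^*\neq0\}$, then $\widehat M\succ0$. Moreover, $\delta\le K\sqrt\tau$ in the predictor and $\delta\le K\gamma\sqrt\tau$ in the corrector.*

*Proof.* Feasibility gives $X^*\bullet Z+X\bullet Z^*=X\bullet Z\le\frac32n\tau$. We also have $X^*\preceq(X^*\bullet Z)Z^{-1}$ and $\frac\tau2Z^{-1}\preceq X\preceq\frac{3\tau}2Z^{-1}$. These inequalities and their counterparts for $Z$ yield

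$$X^*\preceq3nX,\qquad Z^*\preceq3nZ.\tag{5}$$

By the Slater condition, $X$ and $Z$ are bounded for $\tau\le1$.

(a) The omitted block becomes $(1-\theta)X_j$. Applying (5) at the new point gives $\|X_j^*\|\le3n(1-\theta)\|X_j\|$.

(b) If $H(h)X^*=0$, strict complementarity shows that $y^*+\varepsilon h$ is optimal for small $\varepsilon$, so $h=0$. By (5), there are therefore constants $c_1,c_2>0$ with

$$h^T\widehat Mh\ge c_1\|H(h)(X^*)^{1/2}\|_F^2\ge c_2\|h\|^2.$$

For $j\notin\mathcal J$ we have $Z_j^*\succ0$, so $Z_j^{-1}=O(1)$ and $X_j=O(\tau)$. Hence $\delta=O(\|\Delta y\|)$, and $M\preceq2\widehat M$ for small $\tau$.

Put $h=\Delta y$ and $\varrho=\|Z^{1/2}XZ^{1/2}-\bar\mu I\|_F$. Since $h^TMh\ge\frac\tau2\|Z^{-1/2}H(h)Z^{-1/2}\|_F^2$, the Cauchy–Schwarz inequality gives

$$h^T\widehat Mh=g^Th\le\varrho\,(4h^T\widehat Mh/\tau)^{1/2}.$$

Thus $\|\Delta y\|=O(\varrho/\sqrt\tau)$. Finally, $\varrho=O(\tau)$ in the predictor and $\varrho=\gamma\tau$ in the corrector. □

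By (a), a superlinearly convergent run eventually keeps every nonzero block in its predictor steps. Conversely, a predictor that omits any block has $\|Z^{1/2}\Delta XZ^{1/2}\|_F\ge\tau/2$. So if $C_\epsilon\ge K$, $\sigma<1/2$ and $\tau$ is small, omitting all zero blocks satisfies (4) in the predictor and in every corrector with $\gamma>\tau^\sigma$. For these parameters, the largest number of blocks that the last predictor steps can omit is exactly $p_0$.

## 4 Thresholds for Zero Blocks

### 4.1 Gaussian cost matrix

Let $v_0,\dots,v_N$ be the conic intrinsic volumes of the semidefinite cone in $\mathcal S^d$, so that $v_0=\mathsf P(G\succ0)$. Define

$$W(t)=\sum_iv_it^i,\qquad L(t)=\ln\frac{W(t)}{v_0},\qquad D(t)=tL'(t).$$

The distribution $v_it^i/W(t)$ has mean $D(t)$ and variance $tD'(t)$. Let $c_r(l)$ be the coefficient of $t^l$ in $W(t)^r$. We use three known facts.

- In Model G with $r$ blocks, $\mathsf P(\mathrm{Sol})=c_r(m)$ [7, Theorem 1.3 and Proposition 2.1].
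- The $v_i$ are positive and form a log-concave sequence [7, 13]. Hence so do $c_r(0),\dots,c_r(rN)$.
- The variable $\|G_+\|_F^2$ is a mixture of $\chi_i^2$ variables with weights $v_i$ [14].

The last fact gives, for $t>0$,

$$W(t)=(2\pi)^{-N/2}\int_{\mathcal S^d}\exp\Big(-\frac{\|Y_+\|_F^2}{2t^2}-\frac{\|Y_-\|_F^2}2\Big)\,dY.\tag{6}$$

Lemma 4.1 analyzes this integral. Lemma 4.2 expresses the moments of $p_0$ through $W$, and Theorem 4.1 combines the two.

**Lemma 4.1** (Low-index intrinsic volumes)**.** *For all $d$ and $t>0$, $tD'(t)\le2D(t)$. Along any sequence of pairs $(d,t)$ with $D(t)\to\infty$ and $D(t)=o(d^2)$,*

$$L(t)=\big(\tfrac34+o(1)\big)D(t).$$

*Proof.* See the Appendix. □

**Lemma 4.2** (Moments)**.** *Let $1\le m<(p-2)N$ and $q_r=v_0c_{r-1}(m)/c_r(m)$. In Model G conditioned on $\mathrm{Sol}$,*

$$\mathsf Ep_0=pq_p,\qquad \operatorname{Var}p_0\le\mathsf Ep_0.$$

*Proof.* Lemma 2.1 and (3) give $\mathsf Ep_0=pq_p$ and $\mathsf E(p_0)_2=p(p-1)q_pq_{p-1}$. It suffices to show that $q_{p-1}\le q_p$. By log-concavity, the ratio

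$$\frac{c_r(l)}{c_{r-1}(l)}=\sum_iv_i\frac{c_{r-1}(l-i)}{c_{r-1}(l)}\tag{7}$$

is nondecreasing in $l$. For $r=p-1$ this implies

$$\frac{c_{p-1}(m-i)}{c_{p-1}(m)}\le\frac{c_{p-2}(m-i)}{c_{p-2}(m)}.$$

Multiplying by $v_i$ and summing gives $v_0/q_p\le v_0/q_{p-1}$. □

**Theorem 4.1** (Threshold in Model G)**.** *Consider Model G conditioned on $\mathrm{Sol}$, under Assumption 2.1. If $m/p\to\infty$, then*

$$\mathsf Ep_0=p\exp\Big(-\big(\tfrac34+o(1)\big)\frac mp\Big).$$

*Suppose that $m/(\frac43p\ln p)\to c\in(0,\infty]$. If $c<1$, then $p_0=p^{1-c+o_P(1)}$. If $c>1$, then $\mathsf P(p_0=0)\to1$.*

*Proof.* Put $t_l=c_{p-1}(l-1)/c_{p-1}(l)$, which is nondecreasing in $l$. The distribution on the integers $i$ proportional to $c_{p-1}(i)t_l^{\,i}$ is log-concave and has a mode at $l$. Its mean is $\bar l=(p-1)D(t_l)$. By Lemma 4.1, its variance is at most $2\bar l$.

Adding an independent uniform variable on $[-\frac12,\frac12]$ produces a unimodal density. For such a density, the squared distance between the mean and a mode is at most three times the variance [23]. Hence $(l-\bar l)^2\le6\bar l+\frac14$, and

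$$D(t_l)\sim l/p\quad\text{as }l\to\infty.\tag{8}$$

Let $i_0=\lceil3m/p\rceil=o(m)$, $t'=t_{m-i_0}$ and $t''=t_m$. By (8), $D(t')\sim D(t'')\sim m/p$. The ratio $c_{p-1}(m-i)/c_{p-1}(m)$ is at most $(t'')^i$ for every $i$, and at least $(t')^i$ for $i\le i_0$. By (7) and Markov's inequality, we eventually have

$$\tfrac12W(t')\le\sum_{i\le i_0}v_i(t')^i\le\frac{v_0}{q_p}\le W(t'').$$

Lemma 4.1 applies to both $t'$ and $t''$, so $\ln(1/q_p)\sim\frac34m/p$. This proves the formula for $\mathsf Ep_0$.

If $c>1$, then $\mathsf Ep_0\to0$. If $c<1$, then $\mathsf Ep_0=p^{1-c+o(1)}\to\infty$, and Lemma 4.2 with Chebyshev's inequality gives $p_0/\mathsf Ep_0\to1$ in probability. □

### 4.2 Identity cost matrix

In Model I the probability $\Pi(y^*)$ depends on $\|y^*\|$. We will show that $1/\|y^*\|$ lies near the spectral edge $\sqrt{2d}$ of $G$, and locate it precisely enough to evaluate (3).

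Put $w=2^{-1/2}d^{-1/6}$. Write the eigenvalues of $G$ as $\sqrt{2d}+wa_i$, and define

$$J_q(x)=\mathsf E\sum_i(a_i+x)_+^q .$$

Let $F_1$ be the Tracy–Widom distribution function for real symmetric matrices. The limiting density of the $a_i$ is

$$\rho_1(a)=\operatorname{Ai}'(a)^2-a\operatorname{Ai}(a)^2+\tfrac12\operatorname{Ai}(a)\Big(1-\int_a^\infty\operatorname{Ai}(s)\,ds\Big).$$

**Lemma 4.3** (Known edge estimates)**.** *As $d\to\infty$ with $a$ fixed,*

$$F(\sqrt{2d}+wa)\to F_1(a),\qquad \mathsf E\,\#\{i:a_i>a\}\to\int_a^\infty\rho_1 .$$

*There is an absolute constant $K$ such that, for large $d$,*

$$\mathsf E\,\#\{i:a_i>a\}\le Ke^{-a/K}\ \ (a\ge0),\qquad F(\sqrt{2d}-wx)\ge K^{-1}e^{-Kx^3}\ \ (0<x\le d^{2/3}/K).$$

*Proof.* See [19] and [20, Theorem 1.1] for the first three statements. Odd $d$ follows from even $d$ by interlacing. The last statement is in [21, Theorem 4]. □

In particular, $J_q(x)\to\int(a+x)_+^q\rho_1(a)\,da$ for fixed $x$ and $q\ge1$. We also need estimates for growing $x$. The constant $1/24$ below is the known left tail constant of $F_1$, and finite-$d$ estimates of this kind appear in [22]. We include a proof that covers the whole range required here.

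**Lemma 4.4** (Intermediate scales)**.** *If $x\to\infty$ and $x=o(d^{2/3})$, then*

$$J_2(x)\sim\frac{16}{105\pi}x^{7/2},\qquad J_4(x)=O(x^{11/2}),\qquad \ln F(\sqrt{2d}-wx)\sim-\frac{x^3}{24}.$$

*Proof.* See the Appendix. □

Let $\xi=m/(pd^{1/3})$. We treat two regimes together, through a scale $\Lambda$ and a function $e$:

$$\begin{aligned}&\text{(i) }\ \xi\to\xi_0\in(0,\infty):&&\Lambda=1,&&e(x)=\frac1{2\xi_0}\int(a+x)_+^2\rho_1(a)\,da\quad(x\in\mathbb R),\\&\text{(ii) }\ \xi\to\infty:&&\Lambda=\xi^{2/5},&&e(x)=\frac8{105\pi}x^{7/2}\quad(x>0).\end{aligned}$$

In both regimes, $e$ is increasing and strictly convex, with range $(0,\infty)$. Let $x_*$ be the solution of $e'(x_*)=1$. Assumption 2.1 gives $\Lambda=o(d^{2/3})$. By Lemmas 4.3 and 4.4, for each $x$ in the domain of $e$,

$$J_2(\Lambda x)\sim2\xi\Lambda\,e(x),\qquad J_4(\Lambda x)=O\big(J_2(\Lambda x)^2\big).\tag{9}$$

**Lemma 4.5** (Norm of the dual solution)**.** *In Model I, under Assumption 2.1 and in regime (i) or (ii), $\mathsf P(\mathrm{Sol})\to1$ and*

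$$1/\|y^*\|=\sqrt{2d}-w\Lambda\,(x_*+o_P(1)).$$

*Proof.* After conditioning on $b$, rotating and rescaling the objective, we may take $b=(1,0,\dots,0)$. For $z=(z_2,\dots,z_m)$ let

$$\varphi(z)=\lambda_{\max}\Big(A_1+\sum_{i\ge2}z_iA_i\Big)=\max_{X\in\mathcal D}\Big(A_1\bullet X+\sum_{i\ge2}z_i\,A_i\bullet X\Big),$$

where $\mathcal D$ is the set of block diagonal $X\succeq0$ of trace one. If $\varphi$ has a minimizer $z^*$ with $\varphi(z^*)>0$, then $y^*=(1,z^*)/\varphi(z^*)$ solves (2). In that case (1) is feasible, because (2) is strictly feasible.

Let $B$ be an independent copy of $A_1$, and let $h\in\mathbb R^{m-1}$ be an independent standard Gaussian vector. For $r\ge0$ define the convex function

$$\ell(r)=\max_{X\in\mathcal D}\big((A_1+rB)\bullet X-r\|h\|\,\|X\|_F\big).$$

We apply the Gaussian min-max theorem [18, Theorem 3] conditionally on $A_1$. For every compact $\mathcal R\subset[0,\infty)$ and every real $s$, it states that

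$$\mathsf P\Big(\min_{\|z\|\in\mathcal R}\varphi<s\Big)\le2\,\mathsf P\Big(\min_{\mathcal R}\ell\le s\Big).\tag{10}$$

When $\mathcal R=[0,r]$ the problem is convex, and the theorem also gives

$$\mathsf P\Big(\min_{\|z\|\in\mathcal R}\varphi>s\Big)\le2\,\mathsf P\Big(\min_{\mathcal R}\ell\ge s\Big).\tag{11}$$

We first find the limit of $\ell$. By homogeneity in $X$, $\ell(r)\le s$ holds if and only if $\|(A_1+rB-sI)_+\|_F\le r\|h\|$. Fix $u>0$ and $x$ in the domain of $e$, and put

$$r=r(u)=\Lambda^{1/2}d^{-1/3}u,\qquad s=\sqrt{1+r^2}\,(\sqrt{2d}-w\Lambda x).$$

Since $r\to0$ and $\sqrt{2d}\,r^2/2=w\Lambda u^2$, we have

$$s=\sqrt{2d}+w\Lambda\,(u^2-x+o(1)).\tag{12}$$

The blocks of $(A_1+rB)/\sqrt{1+r^2}$ are independent copies of $G$. By Lemma A.1(b), the sum $\sum_i(a_i+\Lambda x)_+^2$ for one block has variance at most $J_4(\Lambda x)$. Since $p\to\infty$ and $m\to\infty$, (9) and Chebyshev's inequality give

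$$\|(A_1+rB-sI)_+\|_F^2=m\Lambda d^{-2/3}(e(x)+o_P(1)),\qquad r^2\|h\|^2=m\Lambda d^{-2/3}(u^2+o_P(1)).$$

Taking $x$ on either side of $e^{-1}(u^2)$, we conclude that

$$\frac{\ell(r(u))-\sqrt{2d}}{w\Lambda}\ \to\ \psi(u):=u^2-e^{-1}(u^2)\quad\text{in probability}.\tag{13}$$

The left side is convex in $u$, so the convergence is uniform on compact subsets of $(0,\infty)$. The function $\psi$ has the unique minimizer $u_*=e(x_*)^{1/2}$, with $\psi(u_*)=u_*^2-x_*$.

Fix $0<\varepsilon<u_*$. By convexity, the minimum of the left side of (13) over $[0,u_*+\varepsilon]$ tends to $\psi(u_*)$. Its minimum over $[0,u_*-\varepsilon]\cup\{u_*+\varepsilon\}$ tends to the larger value $\min\psi(u_*\pm\varepsilon)$. By (10) and (11), the minimum of $\varphi$ over the ball of radius $r(u_*+\varepsilon)$ equals

$$\sqrt{2d}+w\Lambda\,(u_*^2-x_*+o_P(1)).$$

By (10), with probability tending to one it is attained only where $r(u_*-\varepsilon)<\|z\|<r(u_*+\varepsilon)$. Since $\varphi$ is convex, an interior minimizer $z^*$ is a global one, and $\varphi(z^*)>0$.

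As $\varepsilon$ is arbitrary, $\|z^*\|=r(u_*+o_P(1))$. The claim now follows from $1/\|y^*\|=\varphi(z^*)/\sqrt{1+\|z^*\|^2}$ and (12). □

**Theorem 4.2** (Profile and threshold in Model I)**.** *Consider Model I under Assumption 2.1.*

*(a) If $m/(pd^{1/3})\to\xi_0\in(0,\infty)$, then $p_0/p\to F_1(a_*)$ in probability, where $a_*$ is the unique solution of*

$$\int_{a_*}^\infty(a-a_*)\,\rho_1(a)\,da=\xi_0.$$

*(b) Let $m_*=\frac4{15\pi}\,p\,d^{1/3}(24\ln p)^{5/6}$, and suppose that $m/m_*\to c\in(0,\infty]$. If $c<1$, then $p_0=p^{1-c^{6/5}+o_P(1)}$. If $c>1$, then $\mathsf P(p_0=0)\to1$.*

*Proof.* Fix a small $\varepsilon>0$. Let $\mathcal E$ be the event that $\mathrm{Sol}$ occurs and $1/\|y^*\|$ lies between the two numbers $\sqrt{2d}-w\Lambda(x_*\pm\varepsilon)$. Let $\Pi_-\le\Pi_+$ be the values of $F$ at these numbers. By (3), $\Pi_-\le\Pi(y^*)\le\Pi_+$ on $\mathcal E$.

By Lemma 4.5, $\mathsf P(\mathcal E)\to1$ for the problems with $p$, $p-1$ and $p-2$ blocks. Lemma 2.1 therefore gives

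$$\mathsf E\big[(p_0)_i\,\Pi(y^*)^{-i};\mathcal E\big]=(1-o(1))\,(p)_i\qquad(i=0,1,2).$$

It follows that

$$\mathsf E[p_0;\mathcal E]\le p\,\Pi_+,\qquad \mathsf E\Big[\Big(\frac{p_0}{p\,\Pi(y^*)}-1\Big)^2;\mathcal E\Big]\le o(1)+\frac1{p\,\Pi_-}.\tag{14}$$

In (a) we are in regime (i), with $a_*=-x_*$ and $\Pi_\pm\to F_1(a_*\pm\varepsilon)>0$. The second inequality in (14) and the continuity of $F_1$ prove the claim.

In (b) we are in regime (ii), with $x_*=(15\pi/4)^{2/5}$ and

$$\frac{(\Lambda x_*)^3}{24}=\Big(\frac m{m_*}\Big)^{6/5}\ln p .$$

By Lemma 4.4, $\ln\Pi_\pm=-(1+O(\varepsilon)+o(1))(m/m_*)^{6/5}\ln p$. If $c>1$, then $p\,\Pi_+\to0$ for small $\varepsilon$, and the first inequality in (14) applies. If $c<1$, then $p\,\Pi_-\to\infty$, and the second gives $p_0=(1+o_P(1))\,p\,\Pi(y^*)$. Letting $\varepsilon\to0$ completes the proof. □

## 5 Conclusions

A dimension count allows zero blocks until $m$ is about $pd^2/2$. When $\ln p=o(d^2)$, they disappear much earlier in both Gaussian models. Their threshold does not depend on $d$ in Model G, and it grows only like $d^{1/3}$ in Model I. Beyond these thresholds and within Assumption 2.1, with probability tending to one, every feasible superlinearly convergent run of the method of [1] eventually forms the full Schur complement matrix in each predictor step.

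The results are asymptotic, come without rates, and assume equal block sizes and Gaussian data. They do not rule out savings in early iterations or in corrector steps, and Park observed savings in the corrector even without zero blocks. They also place no restriction on methods that reweight blocks or use $\widehat M$ as a preconditioner.

## A Appendix: Proofs

For $t>0$ let $U(x)=(x_+^2+t^2x_-^2)/2$. For $\kappa\le\infty$, let $\lambda_1,\dots,\lambda_d$ have density proportional to

$$\prod_{i<j}|\lambda_i-\lambda_j|\prod_ie^{-U(\lambda_i)}\qquad\text{on }(-\infty,\kappa]^d.\tag{15}$$

Put $S(z)=\mathsf E\sum_i(z-\lambda_i)^{-1}$ for $\operatorname{Im}z>0$.

**Lemma A.1.** *Let $f$ be locally Lipschitz, with $f$ and $f'$ of polynomial growth.*

*(a) If $\kappa=\infty$ or $f(\kappa)=0$, then*

$$\mathsf E\sum_iU'(\lambda_i)f(\lambda_i)=\mathsf E\Big[\sum_if'(\lambda_i)+\sum_{i<j}\frac{f(\lambda_i)-f(\lambda_j)}{\lambda_i-\lambda_j}\Big].\tag{16}$$

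*(b) $\operatorname{Var}\sum_if(\lambda_i)\le\mathsf E\sum_i|f(\lambda_i)|^2$.*

*(c) If $\kappa=\infty$ and $f$ is real, then $\operatorname{Var}\sum_if(\lambda_i)\le\mathsf E\sum_if'(\lambda_i)^2/U''(\lambda_i)$.*

*(d) If $f(x)$ is $(z-x)^{-1}$ plus a constant, the right side of (16) differs from $S(z)^2/2$ by at most $|\operatorname{Im}S(z)|/\operatorname{Im}z$.*

*Proof.* Part (a) is integration by parts.

For (b), consider a weight $\chi\ge0$ with finite moments. By the Vandermonde formula, $\int\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\chi(\lambda_i)\,d\lambda$ is $d!$ times the volume of the zonoid $\int[0,(1,x,\dots,x^{d-1})]\,\chi(x)\,dx$ [25]. The zonoid is Minkowski linear in $\chi$, so the integral is log-concave in $\chi$ by the Brunn–Minkowski inequality. The discrete form of this observation is recorded in [17, Sect. 1.3].

For bounded real $f$, the function $\varepsilon\mapsto\ln\mathsf E\prod_i(1+\varepsilon f(\lambda_i))$ is therefore concave near $0$. Its second derivative at $0$ is $\operatorname{Var}\sum f(\lambda_i)-\mathsf E\sum f(\lambda_i)^2$. The general case follows by truncation and by taking real and imaginary parts.

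For (c), order the $\lambda_i$. On this convex chamber, the negative logarithm of (15) has Hessian at least $\operatorname{diag}U''(\lambda_i)$. Apply the Brascamp–Lieb variance inequality [24, Theorem 4.1] to a mollification of $U$ and pass to the limit.

For (d), put $f_i=(z-\lambda_i)^{-1}$. The right side of (16) is $\frac12\mathsf E[(\sum f_i)^2+\sum f_i^2]$. By (b), it differs from $S^2/2$ by at most $\mathsf E\sum|f_i|^2=|\operatorname{Im}S|/\operatorname{Im}z$. □

**Proof of Lemma 4.1.** Let $Y$ have density proportional to the integrand of (6). The eigenvalues $\lambda_i$ of $Y/t$ have density (15) with $\kappa=\infty$. Define

$$P_q=\sum_i(\lambda_i)_+^q,\qquad T=\mathsf EP_1,\qquad R=\mathsf E\operatorname{tr}Y_- .$$

Differentiating under the integral sign gives

$$D=\mathsf EP_2,\qquad tD'=\operatorname{Var}P_2-2D,\qquad tR'=\operatorname{Cov}(\operatorname{tr}Y_-,P_2).$$

By Lemma A.1(c), $\operatorname{Var}P_2\le4D$ and $\operatorname{Var}\operatorname{tr}Y_-\le d$. This proves $tD'\le2D$.

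The function $D$ is nondecreasing, and $D(1)=N/2$ by symmetry. For $t\le1$ the bound just proved gives $D(t)\ge t^2N/2$. Hence $D(t)=o(d^2)$ forces $t\to0$, and we assume $t\le1$ from now on. We will show that $T$ is nearly proportional to $t$ and that $D$ is nearly proportional to $T^{4/3}$.

*Step 1: $T$ as a function of $t$.* Taking $f=1$, $f=x$ and $f=-x_-^2$ in (16) gives, respectively,

$$T=tR,\qquad \mathsf E\operatorname{tr}Y_-^2=N-D\ge N/2,\qquad \mathsf E\operatorname{tr}Y_-^3\le(d+1)R.$$

By the Cauchy–Schwarz inequality, $(N/2)^2\le(d+1)R^2$, so $R\ge d^{3/2}/4$. Since $|tR'|\le2\sqrt{dD}$, we obtain

$$T\ge\frac{t\,d^{3/2}}4,\qquad\Big|\frac{tT'}T-1\Big|\le\frac{8\sqrt D}d.\tag{17}$$

*Step 2: bounds independent of $d$.* Let $a=(1+T)^{1/3}$. Since $\mathsf E\sum|U'(\lambda_i)|=2T$, Lemma A.1(a) and (d) at $z=\mathrm i\eta$ give $\frac12|S|^2\le(2T+|S|)/\eta$. Therefore

$$\mathsf E\,\#\{i:|\lambda_i|\le\eta\}\le2\eta\,|S(\mathrm i\eta)|\le4+4\sqrt{T\eta}\qquad(\eta>0).\tag{18}$$

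Let $V=\sum_i(a+|\lambda_i|)^{-1}$. Integrating (18) against $(a+\eta)^{-2}$ gives $\mathsf EV=O(a)$. Lemma A.1(b) then gives $\mathsf EV^2=O(a^2)$.

For $f=x_+^2$, $x>0$ and $y<x$, we have

$$\frac{f(x)-f(y)}{x-y}\le\frac{4x^2}{x+|y|}\le\frac{4(x^2+ax)}{a+|y|}.$$

So (16) yields $\mathsf EP_3\le2T+4\,\mathsf E[(P_2+aP_1)V]$. Lemma A.1 also gives $\mathsf EP_2^2\le D^2+4D$ and $\mathsf EP_1^2\le T^2+D$. By the Cauchy–Schwarz inequality, $\mathsf EP_3=O(aD+a^5)$. Combining this with $D^2\le T\,\mathsf EP_3$, we get

$$D=O(a^4),\qquad \mathsf EP_3=O(a^5),\qquad D=O(a^{5/2}\sqrt T),\tag{19}$$

with absolute constants.

*Step 3: the limiting equation.* Take any sequence of pairs $(d,t)$ with $t\to0$ and $T\to\infty$. By (18), the measures $a^{-2}\,\mathsf E\sum_i\delta_{\lambda_i/a}$ converge vaguely along a subsequence to a measure $\nu$ with $\nu([-\eta,\eta])\le4\sqrt\eta$. The third moment bound in (19) gives

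$$\int x_+\,d\nu=1,\qquad\int x_+^2\,d\nu=\lim D/a^4.\tag{20}$$

By (18), $S(az)/a$ converges to $g(z)=\int(z-x)^{-1}d\nu(x)$.

Apply Lemma A.1(a) and (d) at the point $az$ and divide by $a^2$. The error term in (d) becomes $O(a^{-2})$. The negative eigenvalues contribute $O(t^2d/a^2)$ to the left side, and this is $O(t^{4/3})$ by (17). Hence

$$g(z)^2=2\int\frac{x_+}{z-x}\,d\nu(x).\tag{21}$$

*Step 4: the limit is unique.* Let $r=\nu((0,\infty))$, which is positive and finite. Since $\nu$ has no atom at $0$, (21) can be rewritten as

$$(g(z)-z)^2=z^2-2r-2\int_{x<0}\frac z{z-x}\,d\nu(x).\tag{22}$$

The right side is analytic off $(-\infty,0]$. On the positive axis it is convex, tends to $-2r$ at $0$, and tends to $+\infty$ at infinity. So it is negative on some interval $(0,x_0)$ and positive on $(x_0,\infty)$.

It follows that $g$ has real boundary values on $(x_0,\infty)$, so $\nu$ has no mass there. Thus $g$ is analytic on $\Omega=\mathbb C\setminus(-\infty,x_0]$. By (22), $\operatorname{Re}g$ has boundary value $x$ at each $x\in(0,x_0]$. By (21), $g^2$ has negative boundary values on the negative axis, so $\operatorname{Re}g$ has boundary value $0$ there.

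The function $g$ is bounded on $\Omega$:

- For $\operatorname{Re}z\le0$, (21) gives $|g|^2\le2r$.
- For $|z|\ge2x_0$, (21) gives $|g|^2\le2/(|z|-x_0)$.
- On the remaining half-disk, use (22) and the bound $|z/(z-x)|\le\min(1,|z|/|x|)$ for $x<0$.

So $\operatorname{Re}g$ is a bounded harmonic function on $\Omega$ with boundary values $x_+$, except possibly at $0$. By the extended maximum principle and $g(\infty)=0$, the number $x_0$ determines $g$.

If $\tilde g$ is another limit, with endpoint $kx_0$, it follows that $\tilde g(z)=k\,g(z/k)$. By (20) and (21), both $zg(z)^2$ and $z\tilde g(z)^2$ tend to $2$ at infinity. Hence $k^3=1$ and $\tilde g=g$. By (20), there is an absolute constant $c_0>0$ such that

$$D\sim c_0T^{4/3}\qquad\text{whenever }t\to0\text{ and }T\to\infty.\tag{23}$$

*Step 5: integration.* Return to a sequence with $D(t)\to\infty$ and $D(t)=o(d^2)$. Then $t\to0$, and $T(t)\to\infty$ by (19). By (17) and the monotonicity of $D$, we have $uT'(u)/T(u)=1+o(1)$ uniformly for $0<u\le t$. We may therefore use $T$ as the variable of integration:

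$$L(t)=\int_0^tD(u)\,\frac{du}u=(1+o(1))\int_0^{T(t)}D\,\frac{dT}T.$$

For fixed $K$, the range $T\le K$ contributes $O_K(1)$, by the last bound in (19). Since (23) holds along every sequence, the ratio $D/(c_0T^{4/3})$ is eventually uniformly close to $1$ on the range $T\ge K$ when $K$ is large. Hence

$$L(t)\sim\tfrac34c_0T(t)^{4/3}\sim\tfrac34D(t).\qquad\square$$

**Proof of Lemma 4.4.** Let $\kappa=\sqrt{2d}-wx$. We use (15) with $t=1$ twice: once for $G$, and once for $G$ conditioned on $G\preceq\kappa I$.

In the first case put $T=0$ and $f(\lambda)=(z-\lambda)^{-1}$. In the second put $T=(\ln F)'(\kappa)\ge0$ and $f(\lambda)=(z-\lambda)^{-1}-(z-\kappa)^{-1}$. Shifting $G$ by $\kappa I$ in the integral defining $F$ shows that $T=-\mathsf E[\operatorname{tr}G\mid G\preceq\kappa I]$. In both cases, Lemma A.1(a) and (d) give

$$\Big|(z-S(z))^2-(z^2-2d)-\frac{2T}{z-\kappa}\Big|\le\frac{2|\operatorname{Im}S(z)|}{\operatorname{Im}z}.\tag{24}$$

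Let $\vartheta=2wT/x^2$. The function $F$ is log-concave by Prékopa's theorem, so $wxT\le-\ln F(\kappa-wx)$. By Lemma 4.3 the right side is $O(x^3)$. Hence $\vartheta$ is bounded.

Put $z=\kappa+wxu$ and $g(u)=w(z-S(z))/\sqrt x$. The function $g$ maps the upper half-plane into itself, and its representing measure is

$$\nu=x^{-3/2}\,\mathsf E\sum_i\delta_{(\lambda_i-\kappa)/(wx)}.$$

Since $x=o(d^{2/3})$, inequality (24) becomes

$$g(u)^2=(u-1)(1+o(1))+\frac\vartheta u+O\Big(\frac{\operatorname{Im}g(u)}{x^{3/2}\operatorname{Im}u}\Big),$$

locally uniformly in $u$. In particular, the functions $g$ are locally bounded. Along a subsequence, $\vartheta$ converges, $g$ converges locally uniformly, and $\nu$ converges vaguely to the representing measure of the limit. The limits satisfy

$$g(u)^2=\frac{u^2-u+\vartheta}u.\tag{25}$$

Without conditioning, $\vartheta=0$, and the limit of $\nu$ has density $\pi^{-1}\sqrt{(1-u)_+}$. By Lemma 4.3, the eigenvalues with $a_i>x$ contribute $O(1)$ to $J_q(x)$. Therefore

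$$\frac{J_q(x)}{x^{q+3/2}}\to\frac1\pi\int_0^1u^q\sqrt{1-u}\,du .$$

For $q=2$ the limit is $16/(105\pi)$. This proves the first two claims.

With conditioning, $\nu$ has no mass on $(0,\infty)$, and neither does its limit. If the limit of $\vartheta$ exceeded $1/4$, the right side of (25) would have a simple zero in the upper half-plane, which is impossible for a square. If it were below $1/4$, the right side would be negative near $u=1/2$, and the limit measure would have positive density there. Hence $\vartheta\to1/4$, that is,

$$-\frac{\partial}{\partial x}\ln F(\sqrt{2d}-wx)=wT\sim\frac{x^2}8 .$$

This holds along every sequence with $x\to\infty$ and $x=o(d^{2/3})$, so we may integrate it from a large constant $K$ up to $x$. By Lemma 4.3, the value at $K$ is $O_K(1)$. Letting $K\to\infty$ proves the last claim. □
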